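\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Memory Requirements of Minimum-Risk Change Detection with Unknown Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory needed to detect a single change among $D$ known probability density functions (PDFs), with unknown initial and final PDFs, is studied for two minimum-risk rules. The first is the exponential-cost rule of Falt and Blostein, for which a recursion with constant cost per sample has been claimed. Consider a Gaussian mean shift, with a larger cost base for a wrong initial state than for delay, and a false-alarm cost above an explicit constant. It is shown that (i) reproducing the stopping time takes exactly $n$ real registers after $n$ samples, against one register for a known initial state, and (ii) staying within a factor $\Gamma\ge2$ of the minimum risk on every data sequence takes $\lfloor\kappa n/\log\Gamma\rfloor$ bits for a constant $\kappa>0$ and large $n$, while $O(1+n/\log\Gamma)$ stored numbers suffice. The second rule names the two PDFs but not the change time. For positive smooth PDFs and a large false-alarm cost, (iii) its smallest recursion has exactly $Q+r$ registers, where $Q$ counts the distinct likelihood ratios and $r$ is the dimension of the exponential family spanned by the PDFs, and (iv) this count is $D^2-D+1$ for scalar Gaussian mean shifts, while its minimum over all families is $D\exp((\log D)^{1/2+o(1)})$.
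\end{abstract}

\section{Introduction}

Let $X_{1,n}=(X_1,\dots,X_n)$ be independent observations whose PDF belongs to a known list $f_0,\dots,f_{D-1}$ and changes at most once. The initial PDF, the final PDF and the change time are all unknown, as when a radio receiver is switched on without knowing which channels are occupied. The question addressed here is how much of $X_{1,n}$ a sequential detector must retain in order to keep making minimum-risk decisions.

When the initial state is known, very little has to be retained. The procedures of Page \cite{Page} and Shiryaev \cite{Shiryaev} keep one number, as does Poor's procedure for an exponential delay penalty \cite{Poor}. With $D-1$ possible final states, $D-1$ numbers suffice \cite{DGP}. Related finite-dimensional statistics appear in \cite{BP,RV} and, for hidden Markov models, in \cite{FJM}. Keeping a separate posterior weight for every change time, as in \cite{FL}, makes the memory grow, but this does not show that the growth is necessary for a given decision.

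For an unknown initial state, attention has centred on detection delay \cite{PS,Mei}, with recent lower bounds in \cite{SR}. The closest work is that of Falt and Blostein \cite{FB}. They assign exponential costs to delay and to a wrong initial state, and stop when a change hypothesis has the least posterior risk. One of their main claims is that this hypothesis can be tracked with a fixed number of risks, by comparing the previous best change time with the newest one. Their recursion holds $D+2D(D-1)$ risks. If the change time is not required, the standard hidden Markov filter holds $D^2-1$ numbers. We know of no earlier lower bound for either task.

We show that the claimed recursion is not exact and that no recursion of fixed size can replace it. In the Gaussian example of \cite{FB}, with the cost parameters used there, the stopping time alone requires as many real registers as there are samples. Allowing a constant factor in the risk of the named hypothesis still leaves the worst-case memory linear in $n$. We then drop the change time from the decision and find the exact size of the smallest recursion. Quadratic growth in $D$ is unavoidable for scalar mean shifts. For suitable signal sets the size falls to $D^{1+o(1)}$, but it is never $O(D)$.

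The method combines the distinguishing-continuation argument of automata theory \cite{Nerode} with rank conditions like those used for nonlinear observability \cite{HK} and real-valued communication \cite{Abelson}. The main work is to construct continuations that expose each stored number without causing an earlier alarm. The extremes in $D$ then follow from Behrend's construction \cite{Behrend} and a theorem of Raghavan \cite{Raghavan}; the underlying question on difference sets was studied in \cite{EFPR}.

Section~\ref{sec-form} defines the rules and the memory model. Section~\ref{sec-bounds} states the bounds, and Section~\ref{sec-ex} evaluates them and discusses their scope. Proofs are in the Appendix.

\section{Tracking under Unknown Initial State: Memory Formulation}\label{sec-form}

Throughout, $f_0,\dots,f_{D-1}$ are $D\ge2$ distinct, positive, continuously differentiable PDFs on $\mathbb R^d$, and $F_j(t)=\prod_{i\le t}f_j(x_i)$. At time $t$ there are $D$ no-change hypotheses. There is also one change hypothesis for each ordered pair $j\ne k$ and each first post-change sample $m\in\{2,\dots,t\}$. As in \cite{FB}, all have the same prior probability. A \emph{minimum-risk rule} stops when some change decision has strictly smaller posterior risk than every no-change decision.

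The first rule, $\psi$, is that of \cite{FB} for $D=2$. Write $(m,j)$ for the hypothesis with initial state $j$ and change time $m$, where $m=t+1$ means no change. The cost table of \cite[Sec.~II]{FB} then reads as follows.
\begin{enumerate}
\item Choosing $(m,j)$ when $(i,j)$ is true costs $L(m,i)$, which equals $a^{m-i}$ for $i<m$, zero for $i=m$, and $b$ for $i>m$.
\item Choosing $(m,j)$ when $(i,1-j)$ is true costs $c^{t-|m-i|}$.
\item A change hypothesis $(m,j)$ also pays $\tau$ times the posterior probability, in a test on its first $m-1$ samples, that the initial state is not $j$.
\end{enumerate}
Put $v_i=F_1(i-1)/F_0(i-1)$. After division by $F_0(t)$, the likelihoods of $(i,0)$ and $(i,1)$ are $v_{t+1}/v_i$ and $v_i$. Let $Z_t$ be the sum of all these likelihoods. The posterior risks, multiplied by $Z_t$, are
\begin{align}
R_t(m,0)&=\sum_{i=2}^{t+1}L(m,i)\frac{v_{t+1}}{v_i}+c^t\sum_{i=2}^{t+1}c^{-|m-i|}v_i+\frac{\tau Z_tv_m}{1+v_m}\mathbf 1\{m\le t\},\label{R0}\\
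R_t(m,1)&=\sum_{i=2}^{t+1}L(m,i)v_i+c^t\sum_{i=2}^{t+1}c^{-|m-i|}\frac{v_{t+1}}{v_i}+\frac{\tau Z_t}{1+v_m}\mathbf 1\{m\le t\}.\label{R1}
\end{align}

The second rule, $\bar\psi$, is defined for every $D$ and pools the change times. The posterior weight of no change in state $j$ is $F_j(t)$, and that of a change from $j$ to $k$ is
\begin{equation}
U_{jk}(t)=F_k(t)W_{jk}(t),\qquad W_{jk}(t)=\sum_{i=1}^{t-1}\frac{F_j(i)}{F_k(i)}.
\end{equation}
A wrong decision costs $b$ if no change has occurred and $1$ otherwise. Thus $\bar\psi$ stops when
\begin{equation}
\max_{j\ne k}U_{jk}(t)>b\max_jF_j(t).
\end{equation}

The \emph{state} of a detector at time $n$ is a measurable function of $x_{1,n}$ which, together with $n$ and the later samples, determines all its later actions. The state uses $N$ \emph{registers} if it lies in $\mathbb R^N\times\mathbb Z$ and is continuous on a dense open set of inputs. This covers programs that perform a bounded number of continuous operations and comparisons per sample. The integer is free and may hold any indices.

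We say that a rule \emph{needs $N$ registers at time $n$} if both of the following hold.
\begin{enumerate}
\item[(a)] No detector with fewer than $N$ registers at time $n$ has the stopping time of the rule on every data sequence.
\item[(b)] There is $\kappa>0$ such that, for every $B$, every detector with at most $2^B$ states at time $n$ has a different stopping time with probability at least $\kappa2^{-B/N}$ when all samples follow $f_0$.
\end{enumerate}
Property (b) assumes no continuity. It says that a mismatch probability of $\epsilon$ requires $N\log_2(1/\epsilon)-O(1)$ bits.

\section{Memory Bounds and Tradeoffs}\label{sec-bounds}

\subsection{Tied Risks}

Fix a record $x^0$ of length $n$. A finite nonempty continuation $y^0$ is a \emph{tie} for $x^0$ if the following hold on $(x^0,y^0)$.
\begin{enumerate}
\item[(T1)] At every time before the last, some no-change risk is strictly below all change risks.
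\item[(T2)] At the last time exactly two decisions have minimum risk, one of each kind.
\item[(T3)] The difference $\Delta(x,y)$ of these two risks has nonzero gradient in $y$.
\end{enumerate}
The \emph{normal} of the tie is $\nabla_x\Delta(x^0,y^0)$. Multiplying all risks by a positive differentiable function only rescales these gradients.

\begin{lemma}\label{lem}
If the normals of the ties for some record of length $n$ span a space of dimension $N\ge1$, then the rule needs $N$ registers at time $n$.
\end{lemma}
\noindent Proof: See Appendix~A.

\subsection{Exact Tracking under Exponential Costs}

In this subsection and the next, $f_0$ and $f_1$ are Gaussian PDFs on $\mathbb R$ with a common variance and different means, and
\begin{equation}\label{cond}
1<a<c,\qquad \tau\ge0,\qquad b>b_0=\max_{k\ge1}\left\{a^k-(c-1)c^{k-2}\right\},
\end{equation}
where the maximum is over integers.

\begin{theorem}\label{thm1}
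For the Gaussian mean shift under (\ref{cond}), the rule $\psi$ needs $n$ registers at time $n$, for every $n\ge1$.
\end{theorem}
\noindent Proof: See Appendix~B.

The bound is attained by storing the samples. The proof constructs a single record for which each of $n$ change times can be made, by a suitable continuation, the one that triggers the alarm. A change time that has lost a comparison therefore cannot be discarded, as it is in \cite{FB}.

\begin{remark}
Suppose that the initial state is known to be $0$, so that only the first sum in (\ref{R0}) remains. After division by $v_{t+1}$, the difference between the risks of $(m,0)$ and $(m+1,0)$ does not depend on $t$. The rule therefore stops when $(t,0)$ first beats $(t+1,0)$. With $\ell=f_1/f_0$, this is the first $t\ge2$ such that
\[
\ell(x_t)\bigl(a+(a-1)Y_{t-1}\bigr)>b,\qquad\text{where } Y_1=0,\quad Y_t=a\ell(x_t)(1+Y_{t-1}).
\]
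Not knowing the initial state thus raises the memory from one register to $n$.
\end{remark}

\subsection{Approximate Tracking under Exponential Costs}

Call a tracker \emph{$\Gamma$-accurate} if, on every data sequence and at every time up to and including the stopping time of $\psi$, it names a hypothesis whose risk is at most $\Gamma$ times the minimum.

\begin{theorem}\label{thm2}
For the Gaussian mean shift under (\ref{cond}), there are constants $\kappa,C,n_0>0$, depending only on $a,b,c,\tau$, such that for every $\Gamma\ge2$:

\noindent(i) the state of any $\Gamma$-accurate tracker at a time $n\ge n_0$ takes at least $2^{\lfloor\kappa n/\log\Gamma\rfloor}$ values, and

\noindent(ii) there is a $\Gamma$-accurate recursion that, at each time $n$, stores at most $C(1+n/\log\Gamma)$ numbers and performs at most that many elementary operations.
\end{theorem}
\noindent Proof: See Appendix~C.

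\begin{remark}
The two bounds have the same order apart from the word length. By (i), any tracker with a fixed number of bits names, on some record of length at most $n+1$, a hypothesis whose risk is $e^{\Omega(n)}$ times the minimum.
\end{remark}

\subsection{Tracking without the Change Time}

Let $Q$ be the number of distinct functions among the ratios $f_j/f_k$, $j\ne k$. Let $r$ be the dimension, modulo constants, of the linear span of their logarithms.

\begin{theorem}\label{thm3}
For any $D\ge2$ distinct, positive, continuously differentiable PDFs on $\mathbb R^d$:

\noindent(i) a recursion with $Q+r$ registers computes the posterior probabilities of all $D^2$ pooled hypotheses, and hence implements $\bar\psi$, and

\noindent(ii) there is $n_0$ such that, for each $n\ge n_0$ and all sufficiently large $b$ (depending on $n$ and the PDFs), $\bar\psi$ needs $Q+r$ registers at time $n$.
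\end{theorem}
\noindent Proof: See Appendix~D.

\begin{remark}
A filter that computes the pooled posterior can run $\bar\psi$ for every $b$. Its least possible size is therefore exactly $Q+r$ at every time $n\ge n_0$.
\end{remark}

\begin{corollary}\label{cor}
Let $N(D)$ be the least value of $Q+r$ over all families of $D$ such PDFs, in any dimension. There are absolute constants $\kappa,C>0$ such that, for large $D$,
\[
D\exp\left(\kappa\frac{\sqrt{\log D}}{\log\log D}\right)\le N(D)\le D\exp\left(C\sqrt{\log D}\right).
\]
The upper bound is achieved by equal-energy signals in white Gaussian noise.
\end{corollary}
\noindent Proof: See Appendix~E.

\section{Examples and Numerical Values}\label{sec-ex}

\subsection{Parameters and Signal Sets}

The simulations in \cite{FB} use a Gaussian mean shift with $a=1.05$, $c=1.25$ and $b=10^{1.85}$. The maximum in (\ref{cond}) occurs at $k=2$ and gives $b_0=0.8525$. Theorems~\ref{thm1} and~\ref{thm2} therefore cover these parameters, for every $\tau$.

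For Theorem~\ref{thm3}, take $f_j=\mathcal N(u_j,I)$, so that
\begin{equation}\label{llr}
\log\frac{f_j(x)}{f_k(x)}=(u_j-u_k)\cdot x-\frac{|u_j|^2-|u_k|^2}{2}.
\end{equation}
For scalar means this function determines $u_j-u_k$ and $u_j+u_k$, so all the ratios are distinct. For signals of equal norm, $Q$ is the number of nonzero differences $u_j-u_k$. For independent on--off channels, a ratio records only whether each channel turned on, turned off or stayed as it was. This gives the following counts.

\begin{center}
\begin{tabular}{lcr}
\hline
Signal set & $Q+r$ & At $D=1024$\\
\hline
Orthonormal signals & $D^2-1$ & 1\,048\,575\\
Distinct scalar means & $D^2-D+1$ & 1\,047\,553\\
$d$ on--off channels, $D=2^d$ & $3^d-1+d$ & 59\,058\\
\hline
\end{tabular}
\end{center}

The first row is the largest value possible, since $Q\le D(D-1)$ and $r\le D-1$. If the initial state $j$ is known, the $D-1$ statistics $U_{jk}/F_j$ suffice in every case. By Corollary~\ref{cor}, an unknown initial state increases this count by an unbounded factor as $D\to\infty$, however the PDFs are chosen.

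\subsection{Discussion}

These results concern the cost of minimizing posterior risk. They do not say that good detection requires this much memory. For example, the single most probable hypothesis can be tracked with $O(D)$ registers, because the largest likelihood of a change ending in state $k$ obeys
\[
V_k(t)=f_k(x_t)\max\Bigl\{V_k(t-1),\ \max_{j\ne k}F_j(t-1)\Bigr\}.
\]

The bounds for $\psi$ are worst-case bounds. The constant in property (b) depends on $n$ and may be very small, and the records used for Theorem~\ref{thm2} end with one sample whose size can be of order $n$. Nothing here contradicts the simulated performance in \cite{FB}. The recursion given there defines a different detector from $\psi$.

\section{Conclusions and Future Work}

For a Gaussian mean shift under (\ref{cond}), the exponential-cost rule admits no saving in registers over storing the whole record. Approximate tracking trades memory against the logarithm of the risk ratio. The pooled rule is recursive, and for a large false-alarm cost its smallest recursion has exactly $Q+r$ registers. The exponential-cost rule with $a\ge c$ or $D>2$ has not been treated, nor has the memory that it needs on typical data.

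\section{Appendix}

Below, $C$ and $\kappa$ denote positive constants whose values may change between occurrences.

\subsection{Proof of Lemma~\ref{lem}:}
\begin{proof}
Choose $N$ ties with independent normals. For the $i$th, write $y=(s,z)$, where $s$ is a scalar coordinate with $\partial\Delta/\partial s\ne0$. By (T1)--(T3) and the implicit function theorem, near this tie the rule stops at the last sample exactly when $s$ lies strictly on one side of a $C^1$ function $\phi_i(x,z)$. At the tie, $\nabla_x\phi_i$ is a nonzero multiple of the normal.

Take affine coordinates $x=(\xi,\zeta)$ in which $\xi_i=\nabla_x\phi_i\cdot(x-x^0)$ for $1\le i\le N$, with the gradients evaluated at the ties. Restrict $x$ and each $z$ to small boxes. Suppose that $x$ and $x'$ have the same $\zeta$, and let $i$ attain $\|\xi-\xi'\|_\infty$. By continuity of the derivatives,
\[
|\phi_i(x,z)-\phi_i(x',z)|\ge\tfrac12\|\xi-\xi'\|_\infty .
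\]
For $s$ strictly between these two thresholds, $x$ and $x'$ lead to different stopping times. Since $f_0$ is positive and continuous, such continuations have probability at least $\kappa\|\xi-\xi'\|_\infty$.

For (a), take a smaller box on which the state is continuous, so that its integer part is constant. With $\zeta$ fixed, the real part is a continuous injective function of $\xi$. By invariance of domain it has at least $N$ coordinates.

For (b), let $e(x)$ be the conditional probability of a mismatch given $x$. If $x$ and $x'$ share both $\zeta$ and the state, then $e(x)+e(x')\ge\kappa\|\xi-\xi'\|_\infty$. For a fixed $\zeta$ and state, the set of $\xi$ with $e<\kappa\delta/2$ thus has volume at most $\delta^N$. Choose $\delta$ so that $2^B\delta^N$ is half the volume of the $\xi$-box. Then $e\ge\kappa\delta/2$ on at least half of the box, and integration gives (b).
\end{proof}

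\subsection{Proof of Theorem~\ref{thm1}:}
\begin{proof}
The map $x_{1,t}\mapsto(v_2,\dots,v_{t+1})$ is a diffeomorphism onto $(0,\infty)^t$, so we specify data through the $v_i$. Put
\[
\eta=\frac{c-1}{c^2},\qquad g_m=\sum_{i=2}^{t+1}c^{-|m-i|}v_i .
\]

\underline{Step 1: A sequence with no alarm.} The \emph{reference sequence} is
\[
v_2=\frac1c=\eta\sum_{k\ge0}c^{-k},\qquad v_i=\eta\quad(i\ge3).
\]
For $t\ge2$ it has $g_m=1/c+\eta\sum_{k=1}^{t+1-m}c^{-k}$, so $c^t(g_m-g_{m+1})=\eta c^{m-1}$.

Let $w_i=v_{t+1}/v_i$. Then $w_2=1-1/c$, and $w_i=1$ for $i\ge3$. The delay term $E_m=\sum_{i<m}a^{m-i}w_i$ satisfies
\[
E_2=0,\qquad E_m=w_2a^{m-2}+\sum_{k=1}^{m-3}a^k\quad(m\ge3).
\]
Hence $E_{m+1}-E_m\le a^{m-1}$. Dropping the nonnegative $\tau$ term and telescoping, we get for $m\le t$
\begin{equation}\label{margin0}
R_t(m,0)-R_t(t+1,0)\ge\sum_{k=m-1}^{t-1}\bigl(b-a^k+\eta c^k\bigr)\ge\kappa c^t .
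\end{equation}
Here $\kappa$ is independent of $t$, because every summand is positive by (\ref{cond}) and the last is asymptotic to $\eta c^{t-1}$.

Next, $w$ is $w_2$ times the indicator of $[2,t+1]$ plus $1-w_2$ times the indicator of $[3,t+1]$. The sum of $c^{-|m-i|}$ over either interval is smallest at $m=2$. Thus
\begin{equation}\label{wsum}
\sum_{i=2}^{t+1}c^{-|m-i|}w_i\ge w_2+\sum_{k=1}^{t-1}c^{-k}\ge1 .
\end{equation}
It follows that $R_t(m,1)\ge w_2c^t+\sum_{k=1}^{t-1}c^k$. On the other hand, $R_t(t+1,0)=E_{t+1}+c^{t-1}\le w_2c^{t-1}+\sum_{k=1}^{t-1}c^k$. Therefore
\begin{equation}\label{margin1}
R_t(m,1)-R_t(t+1,0)\ge\kappa c^t .
\end{equation}

All risks are sums of nonnegative terms with total $O(c^t)$. Multiplying each $v_i$ by a factor in $[1,1+\epsilon]$ changes them by $O(\epsilon c^t)$, uniformly in $t$. For a small fixed $\epsilon$, the differences in (\ref{margin0}) and (\ref{margin1}) remain positive at all times.

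\underline{Step 2: Ties.} Let $x^0$ be the record with $v_2=1/c+\alpha$ and $v_3=\dots=v_{n+1}=\eta$. For each $\mu\in\{2,\dots,n+1\}$, continue it up to time $t$ by
\[
v_i=\eta+\delta\quad(n+2\le i\le t),\qquad v_{t+1}=s,\qquad\text{where }\delta=\alpha(c-1)c^{n+3-2\mu}.
\]
We first take $\alpha>0$ small, depending on $n$, and then take one large $t$ for all $\mu$. Property (T1) holds by Step 1.

Put $\bar g=(c+1)/c^2$ and $s_0=(\eta+\delta)c/(c-1)$. Summing geometric series gives, for $2\le m\le t+1$,
\begin{equation}\label{gm}
g_m=\bar g+G_m+(s-s_0)c^{m-t-1},\qquad G_m=\alpha c^{2-m}+\delta\sum_{i=n+2}^{\infty}c^{-|m-i|}.
\end{equation}
For $m\le n+2$ we have $G_m=\alpha c^{2-\mu}(c^{\mu-m}+c^{m-\mu})$. For $m\ge n+1$, $G_m$ is a constant $G_\infty$ plus a multiple of $c^{-m}$, and it increases there because $G_{n+2}>G_{n+1}$. So $\mu$ is the unique minimizer of $G_m$, with a positive gap, and $\gamma=G_\infty-G_\mu>0$.

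Since $a<c$, we have $c^{-t}R_t(m,0)=g_m+o(1)$ as $t\to\infty$. This is uniform in $m$ and in $s$ over compact subsets of $(0,\infty)$. The same holds for the first derivatives in $v_2,\dots,v_n$ and $s$.

Let $\Delta=R_t(\mu,0)-R_t(t+1,0)$. By (\ref{gm}), $c^{-t}\Delta=s_0-\gamma-s+o(1)$. Hence $\Delta$ vanishes at some $s=s_0-\gamma+o(1)$, where $s_0-\gamma=1/c+O(\alpha)$. Also $c^{-t}\partial\Delta/\partial s\to-1$, which gives (T3).

To check (T2), divide all risks by $c^t$. The tied value is then $\bar g+G_\mu+o(1)$, and the other hypotheses fall into three groups.
\begin{itemize}
\item For $(m,0)$ with $m\le t/2$ and $m\ne\mu$, the value is $\bar g+G_m+o(1)$.
\item For $(m,0)$ with $t/2<m\le t$, it is at least $\bar g+G_\infty-\gamma/c-o(1)$.
\item For $(m,1)$, all the $v_i$ are at most $1/c+O(\alpha)$. Keeping the term $i=m$ and one neighbour in the second sum of (\ref{R1}) gives at least $1+1/c-O(\alpha)=c\bar g-O(\alpha)$.
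\end{itemize}
Each exceeds the tied value, so we have a tie for every $\mu$.

\underline{Step 3: Independence of the normals.} We differentiate the $n$ functions $\Delta$ in $n$ directions, each of which changes only $x_{1,n}$.

The first $n-1$ directions vary a single $v_i$, $2\le i\le n$. The derivative of $c^{-t}\Delta$ tends to $c^{-|\mu-i|}$.

The last direction multiplies all of $v_2,\dots,v_{t+1}$ by a common factor, which changes only $x_1$. In (\ref{R0}) the first sum is invariant under this scaling and the second is linear in the factor. The $\tau$ term and its derivative are $O(t)$. The derivative of $\Delta$ is thus $c^t(g_\mu-g_{t+1})+O(t)$. Since $\Delta=0$ and the first sum in $R_t(\mu,0)$ is $O(t)$, this equals
\[
s\sum_{i=2}^{t}\frac{a^{t+1-i}}{v_i}+O(t)=a^t\bigl(A_\mu+o(1)\bigr).
\]
As $\alpha\to0$, the numbers $A_\mu>0$ tend to a common positive limit.

After rescaling its columns, the matrix of derivatives therefore converges to the matrix with columns $(c^{-|\mu-i|})_\mu$, $2\le i\le n$, and $(A_\mu)_\mu$. For $n=1$ this is nonzero. For $n\ge2$, the first $n-1$ columns are independent, because $(c^{-|\mu-i|})$ is the positive definite covariance matrix of a first-order autoregression. In each of these columns, the entry at $\mu=n+1$ is $1/c$ times the entry at $\mu=n$. This fails in the last column when $\alpha$ is small. So the limit is invertible, the $n$ normals are independent for large $t$, and Lemma~\ref{lem} applies.
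\end{proof}

\subsection{Proof of Theorem~\ref{thm2}:}
\begin{proof}
\underline{Part (i):} Fix $\lambda>1$ so close to $1$ that $a\lambda<c$ and $c/(c-\lambda)<1/\eta$. Define $\theta\in(0,1)$ by $c^\theta=a\lambda$. Consider records $v_2,\dots,v_{n+1}$ that follow the reference sequence up to index $\lceil\theta n\rceil$ and afterwards satisfy $v_{i+1}\in\{v_i,v_i/\lambda\}$.

We first show that, for large $n$, none of these records causes an alarm. Times $t<\theta n$ are covered by (\ref{margin0}) and (\ref{margin1}). For later times, set $\tilde v_i=\eta$ for all integers $i\le2$ and $\tilde v_i=v_i$ otherwise. Then
\[
P_m=\sum_{i=2}^mc^{i-m}v_i=\sum_{k\ge0}c^{-k}\tilde v_{m-k}
\]
is nonincreasing in $m$ and is at most $v_mc/(c-\lambda)$. For $m\le t\le n$,
\begin{align*}
c^{-t}R_t(t+1,0)&\le P_{t+1}+C(a/c)^t,\\
c^{-t}R_t(m,0)&\ge P_m+v_{m+1}/c\ge P_{t+1}+v_{t+1}/c,\\
c^{-t}R_t(m,1)&\ge v_{t+1}/\eta\ge P_{t+1}+\kappa v_{t+1}.
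\end{align*}
The last line uses (\ref{wsum}), since no $v_i$ exceeds its reference value. As $v_{t+1}\ge\eta\lambda^{-t}$ and $a\lambda<c$, there is no alarm for $\theta n\le t\le n$ once $n$ is large.

Now let $t=n+1$ and append a sample with $v_{t+1}=s\ge v_{n+1}$. For $m\ge\theta n$, the first and third terms of (\ref{R0}) are $O((a\lambda)^ns)=O(c^ms)$. Also $\sum_{i\le t}c^{-|m-i|}v_i\le P_m+v_m/(c-1)=O(v_m)$ for $m\le t$. Hence there is a constant $C_1\ge1$ such that
\begin{align}
c^{-t}R_t(m,0)&\ge v_m+sc^{m-t-1} &&(2\le m\le t),\label{low}\\
c^{-t}R_t(m,0)&\le C_1\bigl(v_m+sc^{m-t-1}\bigr)&&(\theta n\le m\le t).\label{up}
\end{align}
Every remaining hypothesis has risk at least $c^ts$. For $(t+1,0)$, keep the term $i=t+1$ in the second sum of (\ref{R0}). For $(m,1)$, keep a term $i\le t$ with $|m-i|\le1$ in the second sum of (\ref{R1}), and use $v_i\le1/c$.

For an integer $h$, put
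\[
u=\lceil\log_c(2C_1\Gamma)\rceil,\qquad k=\left\lfloor\frac{h\log\lambda}{\log(c\lambda)}\right\rfloor .
\]
Choose $h=O(\log\Gamma)$ such that $\lambda^{k-u}>2C_1\Gamma$. Then $u<k<h$ and $\lambda^{-h}c^k\le\lambda^{-k}$.

After index $\lceil\theta n\rceil$, form $K=\lfloor(1-\theta)n/(2h)\rfloor$ blocks of $2h$ steps, and keep $v$ constant on any leftover steps. In each block, let $v$ either fall for $h$ steps and then stay constant, or stay constant for $h$ steps and then fall. The resulting $2^K$ records agree at the ends of all blocks and at index $n+1$.

Take two of these records, $v$ and $v'$. At the midpoint $\mu$ of some block we have, say, $v'_\mu=\lambda^hv_\mu$, and $v'$ falls during the next $h$ steps. Append to both the same sample, chosen so that $s=v_\mu c^{t+1-\mu}$, and divide all risks by $c^t$.

On $v$, the minimum risk is at most $2C_1v_\mu$ by (\ref{up}). An acceptable answer has risk at most $c^uv_\mu<s$. By (\ref{low}), it must be some $(m,0)$ with $m\le\mu+u$.

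On $v'$, any such answer has risk at least $v'_\mu\lambda^{-u}$. But $(\mu+k,0)$ has risk at most
\[
C_1v'_\mu\bigl(\lambda^{-k}+\lambda^{-h}c^k\bigr)\le2C_1v'_\mu\lambda^{-k},
\]
which is smaller by a factor greater than $\Gamma$. No answer is acceptable for both records, so all $2^K$ records lead to different states.

\underline{Part (ii):} Divide the change times into blocks of length $h$. For each block and each initial state $j$, retain the most likely change time $m^*$ seen so far. This is the one with the least $v_m$ for $j=0$ and the greatest $v_m$ for $j=1$, so later samples do not affect the comparison. Output the hypothesis of least risk among those retained and the two no-change hypotheses.

For a fixed $m$, each sum in (\ref{R0}) and (\ref{R1}) gains one term per sample once the factor $v_{t+1}$ is taken outside. The sums for $m=t+1$ obey first-order recursions and supply the initial values for the next candidate. The normalizer $Z_t$ is obtained from $\sum v_i$ and $\sum1/v_i$. Storage and work per sample are therefore $O(1+n/h)$.

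Let $m$ lie in the block of $m^*$, with $m\ne m^*$, and put $\Gamma_h=\max(b,1/b)\,c^h$. The $\tau$ term of $m^*$ is at most that of $m$. Moreover,
\[
c^{-|m^*-i|}\le c^hc^{-|m-i|}\quad\text{for all }i,\qquad L(m^*,i)\le\Gamma_hL(m,i)\quad\text{for }i\notin\{m,m^*\}.
\]
Finally, $L(m^*,m)\le\Gamma_hL(m,m^*)$, and $(m,j)$ is no more likely than $(m^*,j)$. Comparing terms gives $R_t(m^*,j)\le\Gamma_hR_t(m,j)$.

Take the largest $h\ge1$ with $\Gamma_h\le\Gamma$. If there is none, take $h=1$, which is exact. In either case $h\ge\kappa\log\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}:}
\begin{proof}
\underline{Part (i):} Write each of the $Q$ ratios as $\ell=\exp(\vartheta_\ell\cdot T+\gamma_\ell)$, where $T:\mathbb R^d\to\mathbb R^r$ has $C^1$ components that are linearly independent modulo constants. The vectors $\vartheta_\ell$ span $\mathbb R^r$, and they are nonzero because the PDFs are distinct. Put
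\[
S(t)=\sum_{i\le t}T(x_i),\qquad \chi_\ell(t)=\prod_{i\le t}\ell(x_i)=e^{\vartheta_\ell\cdot S(t)+t\gamma_\ell},\qquad W_\ell(t)=\sum_{i=1}^{t-1}\chi_\ell(i).
\]
The $Q+r$ numbers $S(t)$ and $W_\ell(t)$ update recursively. They determine every $F_j(t)/F_k(t)$, and $W_{jk}=W_\ell$ for $\ell=f_j/f_k$. They therefore determine the pooled posterior.

\underline{Part (ii):} We find a record at which these $Q+r$ numbers have independent gradients, and then construct ties whose normals span those gradients.

\emph{The record.} Choose a finite set $\mathcal Z\subset\mathbb R^d$ on which the $Q$ ratios are distinct, and on which no nonzero combination of the components of $T$ has identically zero gradient. Form a word by repeating each $z\in\mathcal Z$ consecutively $k_z\ge2$ times. Choosing $(k_z)$ outside finitely many hyperplanes makes the products $\Pi_\ell=\prod_z\ell(z)^{k_z}$ distinct. Let $n_0$ be the length of $Q$ copies of this word. Let $x^0$ be any record of length $n\ge n_0$ that starts with these copies.

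Suppose that $\alpha\cdot S(n)+\sum_\ell\beta_\ell W_\ell(n)$ has zero gradient at $x^0$. Where $x_i=x_{i+1}=z$, subtracting the gradient in $x_{i+1}$ from that in $x_i$ gives
\[
\sum_\ell\beta_\ell\,\chi_\ell(i)\,\nabla\log\ell(z)=0 .
\]
Moving to the next copy of the word multiplies $\chi_\ell(i)$ by $\Pi_\ell$. The resulting Vandermonde system gives $\beta_\ell\nabla\log\ell(z)=0$ for all $\ell$ and $z$. By the choice of $\mathcal Z$, all $\beta_\ell$ vanish, and then $\alpha=0$. So the gradients are independent.

\emph{The continuations.} Fix $j\ne k$. Choose words $\omega_j$ and $\omega_k$ of a common length $h$ on which $f_j$ and $f_k$, respectively, have strictly the largest likelihood among the $D$ PDFs. Long samples from these PDFs have this property with high probability. Sort $\omega_k$ by increasing $f_k/f_j$, so that the product of $f_k/f_j$ over any suffix is at least $1$. Choose a point $z$ with $\nabla(f_k/f_j)(z)\ne0$. We use the continuations
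\[
y=(z,\ \omega_j^{\,p},\ \omega,\ \omega_k^{\,q}),
\]
where powers denote repetition and $\omega$ lies on the line segment between $\omega_j$ and $\omega_k$. For fixed $p+q$ they form a continuous path, since $(p,q,\omega_j)$ and $(p+1,q-1,\omega_k)$ give the same $y$.

Let $\mu=n+1+(p+1)h$ be the time at which $\omega$ ends. Let $\Lambda(t)$ be the likelihood of the first $t$ samples when $f_j$ is assigned up to time $\mu$ and $f_k$ afterwards. A hypothesis that disagrees with this assignment at $e$ samples has likelihood between
\begin{equation}\label{dis}
\rho_1^e\Lambda(t)\quad\text{and}\quad C\rho^e\Lambda(t),
\end{equation}
where $0<\rho_1<\rho<1$ and $C$ do not depend on $p,q,\omega,t$ or $b$. The lower bound holds because all samples lie in a fixed compact set. For the upper bound, the disagreements form at most three intervals on which both assignments are constant. Apart from boundedly many samples, each interval consists of whole copies of $\omega_j$ or $\omega_k$, and each copy loses a fixed factor.

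Put $t_1=\min(t,\mu)$ and $t_2=t-t_1$. A change after $i$ samples has $e\ge\operatorname{dist}(i,\{0,t_1,t\})$. If its pair of states is not $(j,k)$, it also has $e\ge\min(t_1,t_2)$. Summing (\ref{dis}) over $i$ and enlarging $C$ gives
\begin{equation}\label{Ub}
U_{jk}(t)\le C\Lambda(t),\qquad U_{j'k'}(t)\le C\rho^{\min(t_1,t_2)/2}\Lambda(t)\quad\text{for }(j',k')\ne(j,k).
\end{equation}
Also $U_{jk}(t)\ge\Lambda(t)$ for $t>\mu$.

Fix an integer $q_0\ge1$ with $C\rho^{q_0/2}<1$, and require $p,q\ge q_0$. For $t\ge\mu+q_0$, $U_{jk}(t)$ is strictly the largest change weight. For $t\le\mu+q_0$, all change weights are at most $C\rho_1^{-q_0}F_j(t)$, which is less than $bF_j(t)$ for large $b$.

\emph{Two ties.} At the last time $t=\mu+qh$, (\ref{dis}) and (\ref{Ub}) give
\[
C^{-1}\rho^{-e_i}\le\frac{U_{jk}(t)}{F_i(t)}\le C\rho_1^{-e_i},\qquad e_j=qh,\quad e_k=\mu,\quad e_i=t\ \ (i\ne j,k).
\]
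Take $b$ so large that $U_{jk}<bF_j$ when $q=q_0$, and $U_{jk}<bF_k$ when $p=q_0$. Then choose $q_1>q_0$ with $C^{-1}\rho^{-q_1}>b$, and fix $p+q=2q_1$. At $p=q=q_1$ we have $U_{jk}>bF_i$ for every $i$.

Move along the path towards $q=q_0$. The inequalities for $i\ne j$ persist, and at some point $U_{jk}=bF_j$. Moving instead towards $p=q_0$ gives a point where $U_{jk}=bF_k$ and $U_{jk}>bF_i$ for $i\ne k$. Both points satisfy (T2).

For (T1), only the times $\mu+q_0\le t'<t$ remain. At the second point, $U_{jk}/F_k=W_{jk}$ is strictly increasing in time, so it is below $b$ at $t'$. At the first point, $Y=U_{jk}/F_j$ satisfies
\[
Y(u)=\bigl(1+Y(u-1)\bigr)\frac{f_k(x_u)}{f_j(x_u)} .
\]
The suffix property of $\omega_k$ then gives $Y(t')<Y(t)=b$.

Finally, write $W=W_{jk}(n)$ and $\chi=F_j(n)/F_k(n)$. Then
\[
Y(t)=\Bigl(1+\frac W\chi\Bigr)\frac{f_k(x_{n+1})}{f_j(x_{n+1})}A_1+A_2,\qquad
W_{jk}(t)=W+\chi\Bigl(1+\frac{f_j(x_{n+1})}{f_k(x_{n+1})}A_3\Bigr),
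\]
where $A_1,A_2,A_3>0$ depend only on $x_{n+2},\dots,x_t$. The choice $x_{n+1}=z$ gives (T3) at both points. The two normals are nonzero multiples of $\nabla W-(W/\chi)\nabla\chi$ and of $\nabla W+A\nabla\chi$, with $A>0$. Their span contains $\nabla W$ and $\nabla\chi$.

As $(j,k)$ ranges over the finitely many pairs, the normals span the gradients of all the $W_\ell(n)$ and of the components of $S(n)$. Lemma~\ref{lem} applies with $N=Q+r$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}:}
\begin{proof}
\underline{Upper bound:} Following Behrend \cite{Behrend}, let $d=\lceil\sqrt{\log D}\rceil+2$ and $M=\lceil(dD)^{1/(d-2)}\rceil$. The points of $\{1,\dots,M\}^d$ have at most $dM^2$ different squared norms, so at least $D$ of them lie on one sphere about the origin. Use $D$ such points as the means $u_j$. By (\ref{llr}), $r\le d$ and
\[
Q\le(2M)^d\le4^d(dD)^{d/(d-2)}=De^{O(\sqrt{\log D})}.
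\]

\underline{Lower bound:} Let $A=\{\log f_0,\dots,\log f_{D-1}\}$, a subset of a real vector space, and write $|A-A|=Q+1=KD$. No three points of $A$ are collinear, because $\int f_i^\lambda f_k^{1-\lambda}<1$ for $i\ne k$ and $0<\lambda<1$. We use two known results.
\begin{itemize}
\item The Pl\"unnecke--Ruzsa inequality \cite[Sec.~6.5]{TV}: $|A-A|\le K|A|$ implies $|A+A|\le K^2|A|$.
\item Raghavan's theorem \cite[Thm.~1.4]{Raghavan}, stated for a torsion-free abelian group: if $|A+A|\le K'|A|$, then for some $1\le h=O(\log(3K')\log\log(3K'))$, the set $A$ is covered by at most $e^h$ translates of a set $P=\varphi(\mathbb Z^s\cap\mathcal B)$ with $|P|\le e^h|A|$. Here $s\le h$, $\varphi$ is a homomorphism, and $\mathcal B\subset\mathbb R^s$ is a symmetric convex body.
\end{itemize}
Apply the second with $K'=K^2$. By the usual volume bound, $\mathbb Z^s\cap2\mathcal B$ is covered by at most $5^s$ translates of $\mathbb Z^s\cap\mathcal B$. Hence
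\begin{equation}\label{AP}
|A+P|\le e^h|P+P|\le(5e^2)^hD .
\end{equation}

Let $J=\lceil2(5e^2)^h\rceil$, and cover $\mathcal B$ by at most $(1+4J)^s$ translates of $\mathcal B/(2J)$, called cells. Suppose that $D>e^h(1+4J)^h$. Then two points of $A$ lie in the same translate of $P$ and have preimages in the same cell. Their difference $w\ne0$ satisfies $iw\in P$ for $0\le i\le J$.

The sets $A+iw$, $0\le i\le J$, cover each point at most twice, since $A$ has no three collinear points. So $|A+P|\ge(J+1)D/2$, which contradicts (\ref{AP}).

Therefore $\log D=O(h^2)$. Since $K\le D$, this gives $\log K\ge\kappa\sqrt{\log D}/\log\log D$ for large $D$. The bound follows from $Q+r\ge KD$.
\end{proof}

\end{document}
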